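# Pruning Itemset Lattices by Extrapolating from Short Itemsets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For association rules with a fixed conclusion, Morishita and Sese bounded the chi-squared value of every superset of an itemset $I$ by a quantity $u(I)$. This bound can be large even when no superset is correlated with the conclusion. We give a bound $u_k(I)\le u(I)$ that is computable in polynomial time once the supersets with at most $k$ additional items have been counted, and we prove how much it gains.

Suppose that supersets add at most $L$ items, that $k=\lfloor\delta L\rfloor$ for a fixed $0<\delta<1$, and that the frequency of the conclusion is bounded away from 0 and 1. If the counted supersets have values at most $\mu u(I)$, where $\exp(-L^{1/3})\le\mu\le1/25$, then

$$u_k(I)=O\!\left(u(I)\,\mu^{\theta}\,(\ln 1/\mu)^{\theta-1/2}\right),\qquad \theta=\frac1\pi\arcsin\frac{\delta}{2-\delta}.$$

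No valid upper bound has a smaller worst-case order under these hypotheses. A weaker explicit estimate holds for every $k\le L$ and $0<\mu\le1$. On a family of databases with $N$ items, the new bound prunes the whole lattice after $N^{O(\log N)}$ counts, whereas branching on items with the Morishita–Sese, four-support and inseparability bounds needs $2^{\Omega(N)}$ nodes.

**Categories and Subject Descriptors**

H.2.8 [**Database Applications**]: Data Mining

## 1. MOTIVATING EXAMPLE

Fix an itemset $C$ as the conclusion of all rules $I\Rightarrow C$. A transaction is *positive* if it contains $C$ and *negative* otherwise. From now on, items and itemsets are taken outside $C$. We write $p(I)$ and $q(I)$ for the numbers of positive and negative transactions containing $I$. These two numbers determine the chi-squared value $chi(I)$ of the rule.

| a | b | c | d | e | $C$ |
|---|---|---|---|---|---|
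| 0 | 0 | 1 | 1 | 1 | 1 |
| 1 | 0 | 0 | 1 | 1 | 1 |
| 1 | 1 | 0 | 0 | 1 | 1 |
| 1 | 1 | 1 | 0 | 0 | 1 |
| 0 | 1 | 1 | 1 | 0 | 1 |
| 0 | 1 | 0 | 1 | 1 | 0 |
| 1 | 0 | 1 | 0 | 1 | 0 |
| 1 | 1 | 0 | 1 | 0 | 0 |
| 0 | 1 | 1 | 0 | 1 | 0 |
| 1 | 0 | 1 | 1 | 0 | 0 |

(A) Ten Transactions

| size of $I$ | $(p(I),q(I))$ | $chi(I)$ | $u(I)$ |
|---|---|---|---|
| 0 | (5,5) | 0 | 10 |
| 1 | (3,3) | 0 | 30/7 |
| 2 | (2,1) or (1,2) | 10/21 | 5/2 |
| 3 | (1,0) or (0,1) | 10/9 | 10/9 |

(B) Values and Bounds

**Table 1: A Database with Only Weak Rules**

The bound $u(I)$ of Morishita and Sese [15, Theorem 4.1] allows a superset of $I$ to keep all the transactions of one class and lose all those of the other. Suppose that we seek the rules of value at least 2 in Table 1. Every 2-itemset has $u(I)=5/2$, so none is pruned, and the 3-itemsets are counted.

Yet the first two levels already show that this is unnecessary. If a 3-itemset lies in $x$ transactions, inclusion–exclusion shows that $10-3\cdot6+3\cdot3-x=1-x$ transactions contain none of its items. Hence $x\le1$, and no itemset with three or more items has value above $10/9$. We will make deductions of this kind for itemsets much longer than those counted.

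### The Morishita–Sese bound and its variants

Morishita and Sese combined $u(I)$ with the levelwise search of Apriori [1], obtaining the algorithm AprioriSMP. Their bound has been extended to several classes and to other measures [8; 9; 17].

Two ideas make it smaller. The *four-support bound* of Nijssen, Guns and De Raedt [16] accounts for transactions that no remaining item can remove. The *inseparability bound* of Eckstein and Goldberg [7], developed for a linear objective, accounts for transactions that no remaining item can tell apart.

In another line of work, Calders and Goethals [5] bound the support of one itemset from the supports of all its proper subsets. The deduction above is one of their rules.

### Tightness

The bound $u(I)$ is tight in the sense that some database with the given counts attains it. This says nothing about its accuracy on the database being mined. To our knowledge, none of the pruning bounds above is guaranteed to become small when the true maximum is small. Section 5 gives databases on which they all fail to prune exponentially many nodes.

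## 2. ENUMERATION

Call $I$ *significant* if $chi(I)\ge\tau$ for a given cutoff $\tau$. To list the significant itemsets efficiently, we need to solve the following problem.

- **Bounding Problem:** Given the counts of the supersets of $I$ with at most $k$ additional items, bound the values of the supersets with up to $L$ additional items.

The longest transaction length is always an admissible choice of $L$, since longer itemsets have value zero.

Our idea is to classify transactions by how many items of a long superset they lack. The average counts of the shorter subsets are linear in the sizes of these classes. The counted levels therefore impose linear constraints that are the same for all long supersets of a given size. These constraints define $u_k(I)$.

Theorem 4.1 shows that $u_k(I)$ is valid and is never worse than the Morishita–Sese or four-support bound, even if those bounds may look ahead by the same $k$ levels. Theorem 4.2, the main result, bounds $u_k(I)/u(I)$ in terms of the largest value seen on the counted levels.

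This yields a running-time guarantee. Suppose that $\tau$ is at least a fixed fraction of the number $n$ of transactions, that the class imbalance is bounded, and that $L$ is the longest transaction length. For each $\varepsilon>0$ there is then a $\mu>0$ such that all significant itemsets can be listed in time $(Z+1)2^{\varepsilon L}$ times a polynomial. Here $Z$ is the number of itemsets whose value exceeds the lower cutoff $\mu n$ (Theorem 4.4).

## 3. OPTIMIZATION

A search for the best rule may have to stop before it is complete. This raises a second question.

- **Certification Problem:** If the best value on the first $k$ levels is at most $\mu u(I)$, how large can the optimum be?

Theorems 4.2 and 4.3 answer it up to a constant factor when $k=\lfloor\delta L\rfloor$ with $\delta$ fixed, the class imbalance is bounded, and $\exp(-L^{1/3})\le\mu\le1/25$. The answer is the expression in the abstract, and $u_k(I)$ certifies it.

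Several of our tools have earlier sources. Linear programs for binomial moments go back at least to Prékopa [19]. Linial and Nisan [13] and Kahn, Linial and Samorodnitsky [12] studied how well the exact probabilities of short intersections determine that of a long one. Bogdanov and Williamson [3], Bogdanov et al. [2] and Huang and Viola [11] treated distributions whose $k$-wise marginals are only close. They found trade-offs with exponents of order $k/L$, up to constant factors.

Borwein, Erdélyi and Kós [4] bounded the constant term of a power series that is small near 1. Generating functions and complex analysis were applied to the related problem of population recovery in [6; 14; 18]. Our use of the three-lines theorem and of dilation follows Polyanskiy, Suresh and Wu [18].

We therefore do not claim an exponent of order $k/L$ as a new phenomenon. Our contributions are the pruning bound, its exact worst-case order for the chi-squared value (including the logarithmic factor), and its consequences for search.

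## 4. MAIN RESULTS

### 4.1 Correlation

DEFINITION 4.1. *A database is a multiset of $n$ transactions, of which $m>0$ are positive and $m'=n-m>0$ are negative. Its imbalance is*

$$\lambda=\frac{n^2}{mm'}\ge4.$$

*For $(p,q)\in[0,m]\times[0,m']$, put*

$$x=p+q,\qquad d=\frac pm-\frac q{m'},\qquad chi(p,q)=\frac{n\,mm'\,d^2}{x(n-x)},$$

*with $chi=0$ when $x\in\{0,n\}$. Following [15], up to a change of coordinates, we call $(p(I),q(I))$ the stamp point of $I$. We write $x(I)$, $d(I)$ and $chi(I)$ for the values at this point. The Morishita–Sese bound is*

$$u(I)=\max\{chi(p(I),0),\ chi(0,q(I))\}.\qquad\square$$

The proof of [15, Theorem 4.1] shows that $chi\le u(I)$ on the whole rectangle $[0,p(I)]\times[0,q(I)]$.

PROPOSITION 4.1. *The function $chi$ is convex, and*

$$chi\le n|d|\le n,\qquad d^2\le\frac{\lambda\,x\cdot chi}{n^2}.\tag{1}$$

*For every itemset $I$,*

$$\frac{x(I)}n\le\frac{p(I)}m+\frac{q(I)}{m'}\le\frac{\lambda u(I)}n.\tag{2}$$

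PROOF. We have $chi=mm'\bigl(d^2/x+d^2/(n-x)\bigr)$. Each term is the square of a linear function divided by a nonnegative affine function, so it is convex.

If $x\in\{0,n\}$, then $d=0$ and (1) holds. Otherwise

$$\frac{mm'|d|}{x(n-x)}=\left|\frac px-\frac{m-p}{n-x}\right|\le1,$$

which gives $chi\le n|d|$. The last inequality in (1) follows from $n-x\le n$.

Finally, $u(I)\ge chi(p(I),0)\ge m'p(I)/m$, and similarly $u(I)\ge mq(I)/m'$. Since $1/m+1/m'=\lambda/n$, we obtain (2). □

### 4.2 Upper Bound

DEFINITION 4.2. *Let $L\ge1$ be an integer. A search space above $I$ is a family $S$ of supersets of $I$, each with at most $L$ additional items, such that $I\in S$ and*

$$I\subseteq K\subseteq J\in S\quad\text{implies}\quad K\in S.$$

*Level $j$, written $S_j$, consists of the members with exactly $j$ additional items. Let $H_j$ be the convex hull of their stamp points. Let $M_k$ be the largest chi-squared value on levels $0,\dots,k$.*

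*Let $p_*$ and $q_*$ count the positive and negative transactions that contain every member of $S$. For $K\in S$, let $u^*(K)$ be the maximum of $chi$ on $[p_*,p(K)]\times[q_*,q(K)]$.* □

Thus $u^*(K)\le u(K)$. When $S$ consists of all itemsets between $I$ and a fixed superset, $u^*$ is the four-support bound [16].

DEFINITION 4.3. *Let $0\le k\le L$. For $k<l\le L$ and $0\le j,s\le l$, put*

$$h_j(s)=\binom{l-s}{j}\Big/\binom lj=\binom{l-j}{s}\Big/\binom ls.$$

*Given real numbers $a_0,b_0,\dots,a_l,b_l\ge0$, put $v_j=\sum_{s=0}^l h_j(s)\,(a_s,b_s)$. Let $R_l$ be the set of points $(a_0,b_0)$ arising from solutions of*

$$a_0\ge p_*,\qquad b_0\ge q_*,\qquad v_j\in H_j\quad(j=0,\dots,k).\tag{3}$$

*Define $u_k(I)$ as the maximum of $M_k$ and the values of $chi$ at the integer points of $R_{k+1},\dots,R_L$.* □

THEOREM 4.1. *For every database and every search space $S$ above $I$,*

$$\max_{J\in S}chi(J)=u_L(I)\le\dots\le u_1(I)\le u_0(I)\le u^*(I)\le u(I).$$

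*Moreover,*

$$u_k(I)\le\max\bigl(\{M_k\}\cup\{u^*(K)\mid K\in S_k\}\bigr).\tag{4}$$

*Given $H_0,\dots,H_k$, $M_k$, $p_*$ and $q_*$, the bound $u_k(I)$ is computable in time polynomial in $n$ and $L$.*

PROOF. Let $J\in S_l$ with $l>k$. Among the transactions containing $I$, let $a_s$ and $b_s$ count the positive and negative ones that lack exactly $s$ items of $J$. A random $j$-subset of $J\setminus I$ avoids $s$ given items with probability $h_j(s)$. Hence $v_j$ is the average stamp point of the members of $S_j$ contained in $J$. It follows that (3) holds, so the stamp point $(a_0,b_0)$ of $J$ lies in $R_l$.

Increasing $k$ by one adds constraints to $R_{k+2},\dots,R_L$. It also replaces $R_{k+1}$ by the stamp points of level $k+1$, which belong to $R_{k+1}$. Thus $u_{k+1}(I)\le u_k(I)$. By definition, $u_L(I)=M_L$.

Since $h_k(0)=1$, every solution of (3) has $(a_0,b_0)$ in the rectangle with opposite corners $(p_*,q_*)$ and $v_k$. The maximum of $chi$ on this rectangle is the largest of its four corner values, and is therefore a convex function of $v_k$. On $H_k$, this function is largest at a stamp point of level $k$. This proves (4), and the case $k=0$ completes the chain.

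Each $H_j$ has $O(n)$ vertices, with integer coordinates at most $n$. For each $l$ and each integer value of $a_0$, two linear programs give the feasible interval for $b_0$. By convexity, only its smallest and largest integers need to be tested. □

To measure the gain over $u(I)$, define for $0<\delta<1$

$$\theta(\delta)=\frac1\pi\arcsin\frac{\delta}{2-\delta}.$$

Note that $\delta/(2\pi)\le\theta(\delta)<1/2$.

PROPOSITION 4.2. *Let $g(z)=\sum_s g_sz^s$ be a polynomial with $\sum_s|g_s|\le1$, and suppose that $|g|\le\eta$ on $[1-\delta,1]$. Write $\theta=\theta(\delta)$.*

1. *$|g(0)|\le\eta^{2\theta}$.*
2. *For every $T\ge1$,*
$$|g(0)|\le A'_\delta\,e^{-\pi\theta T}\bigl(T^{-1/2}+\eta\,e^{\pi T/2}\bigr),$$
*where $A'_\delta$ depends only on $\delta$ and is bounded on compact subsets of $(0,1)$.*

PROOF. See Appendix A. □

Part 1 is the classical two-constants inequality for a slit disk. Part 2 also uses the bound on the coefficients, and it supplies the logarithmic factor below.

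THEOREM 4.2. *Consider any database and any search space above $I$ with $u(I)>0$. Let $0\le k\le L$ and $0<\mu\le1$, and suppose that $M_k\le\mu u(I)$.*

1. *For every $0<\delta<1$, with $\beta=\Pr[\mathrm{Bin}(L,\delta)>k]$,*
$$u_k(I)\le\lambda\,u(I)\,(\sqrt\mu+\beta)^{2\theta(\delta)}.$$
2. *In particular,*
$$u_k(I)\le2\lambda\,u(I)\,\max\{\mu,4^{-k}\}^{k/(38L)}.$$
3. *If $0<\delta<1$, $k\ge\lfloor\delta L\rfloor$ and $\exp(-L^{1/3})\le\mu\le1/25$, then*
$$u_k(I)\le A_\delta\,\lambda\,u(I)\,\mu^{\theta(\delta)}(\ln1/\mu)^{\theta(\delta)-1/2},$$
*where $A_\delta$ depends only on $\delta$.*

PROOF. Put $W=\lambda u(I)/n$. For a solution of (3), define

$$g(z)=\frac1W\sum_{s=0}^l\left(\frac{a_s}m-\frac{b_s}{m'}\right)z^s.$$

Since $v_0$ is the stamp point of $I$, inequality (2) gives $\sum_s|g_s|\le1$. By (1),

$$chi(a_0,b_0)\le\lambda u(I)\,|g(0)|.\tag{5}$$

We next bound $g$ near 1. For all $j\le l$ we have $|d(v_j)|\le W$, because $0\le h_j(s)\le1$. If $K$ lies on one of the levels $0,\dots,k$, then (1) and (2) give

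$$d(K)^2\le\frac{\lambda\cdot\lambda u(I)\cdot\mu u(I)}{n^2}=\mu W^2.$$

As $d$ is linear, $|d(v_j)|\le\sqrt\mu\,W$ for $j\le k$.

The binomial theorem gives $\sum_j\binom lj y^j(1-y)^{l-j}h_j(s)=(1-y)^s$. Therefore

$$g(1-y)=\sum_{j=0}^l\binom lj y^j(1-y)^{l-j}\,\frac{d(v_j)}W.$$

The binomial upper tail is nondecreasing in both $l$ and $y$. Splitting the sum at $k$, we obtain for every $0<\delta<1$

$$|g|\le\sqrt\mu+\Pr[\mathrm{Bin}(L,\delta)>k]\quad\text{on }[1-\delta,1].\tag{6}$$

*Part 1.* Combining (5), (6) and Proposition 4.2(1) bounds $chi$ on every $R_l$. The term $M_k$ obeys the same bound, because $\mu\le\mu^{\theta(\delta)}$.

*Part 2.* The case $k=0$ follows from Theorem 4.1. Otherwise take $\delta=k/(6L)$. Then

$$\beta\le\binom Lk\delta^k\le(e/6)^k\le2^{-k},\qquad\theta(\delta)\ge\frac{k}{12\pi L}\ge\frac k{38L}.$$

With $\nu=\max\{\mu,4^{-k}\}\le1$, we get

$$(\sqrt\mu+\beta)^{2\theta(\delta)}\le(2\sqrt\nu)^{2\theta(\delta)}\le2\nu^{k/(38L)}.$$

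*Part 3.* Put $\Lambda=\ln(1/\mu)$ and $\theta=\theta(\delta)$. If $\Lambda<\max\{2\pi,1/\delta\}$, the claim follows from $u_k(I)\le u(I)$ by enlarging $A_\delta$. Otherwise let

$$\delta'=\delta-\frac1{2\Lambda}\in[\delta/2,\delta],\qquad\theta'=\theta(\delta').$$

An integer greater than $k$ exceeds $\delta L$. Since $L\ge\Lambda^3$, Hoeffding's inequality [10] gives

$$\Pr[\mathrm{Bin}(L,\delta')>k]\le e^{-L/(2\Lambda^2)}\le\sqrt\mu.$$

By (6), Proposition 4.2(2) applies with $\delta'$ and $\eta=2\sqrt\mu$. Choose $T=(\Lambda-\ln\Lambda)/\pi$. Then $T\ge\Lambda/(2\pi)\ge1$ and $e^{-\pi T}=\mu\Lambda$, so

$$|g(0)|\le A'_{\delta'}\,(\sqrt{2\pi}+2)\,(\mu\Lambda)^{\theta'}\Lambda^{-1/2}.$$

The function $\theta(\cdot)$ is increasing and Lipschitz on $[\delta/2,\delta]$. Hence $0\le(\theta-\theta')\Lambda=O_\delta(1)$, and

$$(\mu\Lambda)^{\theta'}\le e^{(\theta-\theta')\Lambda}\mu^\theta\Lambda^\theta=O_\delta(\mu^\theta\Lambda^\theta).$$

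Now (5) gives the claim on every $R_l$. It also holds for $M_k$, since $\mu\Lambda\le1$ implies $\mu\le\mu^\theta\Lambda^{\theta-1/2}$. □

Let $opt$ be the maximum of $chi$ on $S$. Since $M_k\le opt$, we may take $\mu=opt/u(I)$. Thus, whenever $k\ge\lfloor\delta L\rfloor$ and $opt\ge u(I)\exp(-L^{1/3})$,

$$opt\le u_k(I)\le O_\delta(\lambda)\;u(I)^{1-\theta(\delta)}\,opt^{\,\theta(\delta)}.$$

The next theorem shows that neither the exponent nor the logarithmic factor in part 3 can be improved, by this or any other valid bound. Note that $u(\emptyset)=n$.

THEOREM 4.3. *For each $0<\delta<1$ there is a $c_\delta>0$ with the following property. For every $L\ge1$ and $0<\mu\le1/25$, there is a database on $L$ items with $m=m'$ in which every itemset of size at most $\delta L$ has value at most $\mu n$, while the set $J$ of all items satisfies*

$$chi(J)\ge c_\delta\,n\,\mu^{\theta(\delta)}(\ln1/\mu)^{\theta(\delta)-1/2}.$$

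PROOF. See Appendix B. □

Theorem 4.2(2) guarantees a gain only when $k$ is at least of order $\sqrt L$. This restriction is unavoidable. For $k=o(\sqrt L)$, two distributions on $\{0,1\}^L$ can have identical $k$-wise marginals while their probabilities of the all-ones vector differ by $1-o(1)$ [2, Theorem 1.1 and Corollary 2.2]. Using them as the two classes gives $M_k=0$ and $opt=(1-o(1))n$.

### 4.3 Traversing Itemset Lattices

For $0<\tau\le n$, the itemsets with $u(J)\ge\tau$ form a search space above $\emptyset$. AprioriSMP knows its first $k$ levels after $k$ scans. It can then evaluate $u_k(\emptyset)$ and stop if this is below $\tau$, because a bound below $\tau$ excludes every significant itemset. No further scan is needed if $(p_*,q_*)$ is replaced by $(0,0)$, which affects only the comparison with the four-support bound.

Applying the test at every node gives the following result.

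THEOREM 4.4. *For all $\varepsilon,\gamma\in(0,1)$ and $\lambda_0\ge4$ there is a $\mu>0$ with the following property. Consider a database with $N$ items, longest transaction length $L\ge1$ and $\lambda\le\lambda_0$, and let $\tau\ge\gamma n$. The significant itemsets can be listed exactly in time*

$$(Z+1)\,2^{\varepsilon L}\,\mathrm{poly}(n,N),$$

*where $Z$ is the number of itemsets with value greater than $\mu n$.*

PROOF. Choose $0<\delta<1/4$ so that the binary entropy of $2\delta$ is at most $\varepsilon/2$. Choose $\mu\in(0,1)$ with $2\lambda_0\mu^{\delta/38}<\gamma$, and put $k=\lceil\delta L\rceil$.

If $L$ is below a suitable constant, examine all subsets of all transactions. Otherwise $k\le2\delta L$ and $4^{-k}\le\mu$, and

$$B:=\sum_{j\le k}\binom Lj\le2^{\varepsilon L/2}.$$

For $I$ with $x(I)>0$, take as search space all supersets $J$ with $x(J)>0$. Its levels $0,\dots,k$ have at most $nB$ members, so $u_k(I)$ is computable in time $B\cdot\mathrm{poly}(n,N)$.

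Order the items and start at $\emptyset$. Call a visited itemset $I$ *promising* if $u_k(I)\ge\tau$. For each promising $I$, output it if it is significant. Then visit each $I\cup\{i\}$ that lies in some transaction and in which $i$ follows all items of $I$. By Theorem 4.1, every prefix of a significant itemset is promising, so the output is complete.

Suppose that $M_k\le\mu n$ at $I$. Apply Theorem 4.2(2) with $\min\{1,\mu n/u(I)\}$ in place of $\mu$. This number is at least $\mu\ge4^{-k}$, because $u(I)\le n$. With $\zeta=k/(38L)\in[\delta/38,1)$, we obtain

$$u_k(I)\le2\lambda\,u(I)^{1-\zeta}(\mu n)^\zeta\le2\lambda_0\mu^{\delta/38}n<\tau.$$

Hence each promising itemset arises from one of the $Z$ itemsets by deleting at most $k$ items. Those $Z$ itemsets have at most $L$ items each. So at most $ZB$ itemsets are promising, and at most $1+NZB$ are visited. Since $B^2\le2^{\varepsilon L}$, the time bound follows. □

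Permutation tests search databases whose class labels have been shuffled. In that setting the factor $Z+1$ disappears.

COROLLARY 4.1. *In Theorem 4.4, fix the items of all transactions arbitrarily and choose the $m$ positive transactions uniformly at random. If $n/L$ exceeds a constant depending on $\varepsilon,\gamma,\lambda_0$, then with probability at least $1-1/n$ the running time is $2^{\varepsilon L}\mathrm{poly}(n,N)$.*

PROOF. By (1), $chi(J)\le n|d(J)|=\lambda\,|p(J)-mx(J)/n|$. Hoeffding's inequality for sampling without replacement [10] gives

$$\Pr[chi(J)>\mu n]\le2\exp(-2\mu^2n/\lambda_0^2).$$

At most $n2^L$ itemsets lie in a transaction. A union bound gives $\Pr[Z>0]\le1/n$ when $n/L$ is large enough. □

### 4.4 Using Other Statistical Measures

The sets $R_l$ do not depend on the measure. Maximizing another measure over the same points therefore gives a valid bound for it.

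The gini index of [15] equals $chi/(\lambda n)$, so all our results apply to it after scaling.

The entropy gain is $Ent=\sum(E/n)\,\varphi(O/E)$. The sum runs over the four cells of the contingency table, $O$ and $E$ are the observed and expected counts, and $\varphi(y)=y\ln y-y+1$. Each ratio $O/E$ is at most $n/\min\{m,m'\}\le\lambda$. On $[0,\lambda]$ we have $(y-1)^2/(2\lambda)\le\varphi(y)\le(y-1)^2$, and hence

$$\frac{chi}{2\lambda n}\le Ent\le\frac{chi}n.$$

For bounded $\lambda$, the sharp order in Theorems 4.2(3) and 4.3 thus holds for the entropy gain too.

#### Interclass Variance

Suppose that each transaction $t$ carries a vector $t[nu]$ in a Euclidean space of any dimension. Let $\bar t$ be the mean of these vectors and $\Delta>0$ their diameter. With $w(J)=\sum_{t\supseteq J}(t[nu]-\bar t)$, the interclass variance is

$$var(J)=\|w(J)\|^2\left(\frac1{x(J)}+\frac1{n-x(J)}\right),$$

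with value 0 when $x(J)\in\{0,n\}$. The following bound can be used alongside [15, Theorem 4.3].

THEOREM 4.5. *Let $S$ be a search space above $I$, with $x(I)>0$. Suppose that $var(K)\le\mu\Delta^2x(I)$ on levels $0,\dots,k$. With $\delta$ and $\beta$ as in Theorem 4.2(1), every $J\in S$ satisfies*

$$var(J)\le\Delta^2x(I)\,(\sqrt\mu+\beta)^{2\theta(\delta)}.$$

PROOF. We may assume that $w(J)\ne0$. The value $var(J)$ is $\|w(J)\|$ times the distance between the mean vectors of the transactions that do and do not contain $J$. Thus $var(J)\le\Delta\|w(J)\|$. On levels $0,\dots,k$ we have $\|w(K)\|^2\le x(I)\,var(K)\le\mu\Delta^2x(I)^2$.

Let $\omega$ be the unit vector in the direction of $w(J)$, and put

$$g(z)=\frac1{\Delta x(I)}\sum_{t\supseteq I}\langle\omega,\,t[nu]-\bar t\rangle\,z^{|J\setminus t|}.$$

Then $\sum_s|g_s|\le1$ and $g(0)=\|w(J)\|/(\Delta x(I))$. Form $K$ by adding each item of $J\setminus I$ to $I$ independently with probability $y$. The expectation of $\langle\omega,w(K)\rangle/(\Delta x(I))$ is $g(1-y)$. Hence $|g|\le\sqrt\mu+\beta$ on $[1-\delta,1]$, and Proposition 4.2(1) applies. □

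## 5. COMPARISON WITH EARLIER BOUNDS

On particular databases, far fewer than $\sqrt L$ levels can suffice. We show this against a bound that combines the earlier refinements.

Consider a search tree that branches by including or excluding one item. A node has included items $I$ and excluded items $X$, and the other items are *free*. Group the transactions containing $I$ by their pattern on the free items. The transactions containing any itemset below the node form a union of groups. This union includes the possibly empty group that has all the free items.

Define the *group bound* as the maximum of $chi$ over all such unions. It is the chi-squared analogue of the inseparability bound [7]. It is at most the four-support bound of the node, and hence at most $u(I)$.

THEOREM 5.1. *For every sufficiently large even $N$, there is a database of $n=\binom N2$ distinct transactions on $N$ items, with $\lambda\le9/2$, such that the following hold for $\tau=n/2$.*

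1. *With $S$ the whole lattice and $k=\lceil1600\ln N\rceil+1$, we have $u_k(\emptyset)\le n/4$. Thus the lattice is pruned after $N^{O(\log N)}$ itemsets have been counted.*
2. *The group bound is at least $\tau$ whenever $|I|+|X|\le N/10$. Thus every such search tree that prunes with the group bound has at least $2^{N/10}$ leaves.*

PROOF. The items are $(i,\sigma)$ with $1\le i\le N/2$ and $\sigma=\pm1$. Choose signs $\epsilon_{ii'}=\pm1$ for $i<i'$. Give the pair $\{(i,\sigma),(i',\sigma')\}$ the sign $\sigma\sigma'\epsilon_{ii'}$ if $i<i'$, and the sign $+1$ if $i=i'$. For each pair, create a transaction that lacks exactly its two items, and make the transaction positive if the sign is $+1$.

Each item lies in $N/2$ positive pairs and $N/2-1$ negative pairs. Thus $m=N^2/4$ and $m'=N(N-2)/4$, and $\lambda$ tends to 4.

Put $\kappa=\binom k2$. For a $k$-itemset $K$, let $\xi_i\in\{0,\pm1\}$ be the sum of the $\sigma$ with $(i,\sigma)\in K$. The signs of the pairs inside $K$ sum to $\sum_{i<i'}\epsilon_{ii'}\xi_i\xi_{i'}$ plus a number between 0 and $k/2$. For independent uniform signs, Hoeffding's inequality shows that the first term exceeds $\kappa/20$ in absolute value with probability at most $2e^{-\kappa/800}\le2N^{-k}$. Since $2\binom NkN^{-k}<1$, we can fix the signs so that the sum inside every $k$-itemset has absolute value at most $\kappa/20+k/2\le\kappa/10$.

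*Part 1.* Give a pair $P$ the weight $w_P=n/m$ if it is positive and $w_P=-n/m'$ otherwise. This differs from twice its sign by at most $2/(N-2)$. The weights of the pairs through any one item sum to zero, and hence so do all the weights. Inclusion–exclusion gives

$$n\,d(K)=\sum_{P\cap K=\emptyset}w_P=\sum_{P\subseteq K}w_P.$$

Thus $d=0$ on levels 0 and 1. For large $N$ we also have $n|d|\le\kappa/4$ on level $k$, and $M_k\le3\kappa\le n/4$ by (1).

Take $L=N$ and any solution of (3). Every $j$-itemset lies in $\binom{N-j}2$ transactions, so $x(v_j)=\binom{N-j}2$ for $j\le k$. The third difference of this sequence vanishes. By inclusion–exclusion,

$$h_0(s)-3h_1(s)+3h_2(s)-h_3(s)=\binom s3\Big/\binom l3.$$

Hence $\sum_s(a_s+b_s)\binom s3=0$, and so $a_s=b_s=0$ for $s\ge3$.

By the second formula for $h_j(s)$, the value $d(v_j)$ is now a polynomial in $j$ of degree at most two for $0\le j\le l$. It vanishes at $j=0,1$, so it is a multiple of $\binom j2$. As $v_l=(a_0,b_0)$,

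$$|d(a_0,b_0)|=|d(v_k)|\binom l2\Big/\kappa\le\frac{n\,|d(v_k)|}\kappa\le\frac14.$$

By (1), $chi(a_0,b_0)\le n/4$.

*Part 2.* A transaction that lacks two free items forms a group by itself. Take all positive transactions of this kind, together with the group that has all the free items. The latter consists of the transactions whose missing pair lies in $X$. This union has

$$p\ge m-\frac N{10}\cdot\frac N2=\frac45m,\qquad q\le\frac{N^2}{200}\le\frac{m'}{40}.$$

Thus $d>3/4$. Since $x(n-x)\le n^2/4$, we get $chi\ge4nd^2/\lambda\ge n/2$. Hence no node of depth at most $N/10$ is pruned. □

## 6. CONCLUSION

The counted levels of an itemset lattice constrain all higher levels. These constraints give a pruning bound that is never worse than that of Morishita and Sese. It is provably smaller when enough levels have been counted and their values are small enough.

For bounded class imbalance and a fixed fraction of the levels, we determined the worst-case gain up to a constant factor when $\exp(-L^{1/3})\le\mu\le1/25$. We have not determined the exact order for smaller $\mu$ or the best dependence on $\lambda$. The results are theoretical, and we have not measured the cost of the linear programs on real data.

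## APPENDIX

## A. PROOF OF PROPOSITION 4.2

Put $\alpha=\delta/(2-\delta)$ and $\sigma_0=\arccos\alpha=\pi/2-\pi\theta$. On the strip $0\le\operatorname{Re}\sigma\le\pi/2$, define

$$z(\sigma)=\frac{\cos\sigma-\alpha}{\cos\sigma+\alpha},\qquad G(\sigma)=g(z(\sigma)).$$

On this strip $\operatorname{Re}\cos\sigma\ge0$, so $G$ is holomorphic, $|z|\le1$ and $|G|\le1$. On the left edge, $\cos\sigma$ is real and at least 1. There $z\in[1-\delta,1)$, and so $|G|\le\eta$. Finally, $G(\sigma_0)=g(0)$.

**Part 1**

Hadamard's three-lines theorem gives $|G(\sigma_0)|\le\eta^{1-2\sigma_0/\pi}=\eta^{2\theta}$.

**Part 2**

Let

$$\Phi(\sigma)=\frac{\pi/2-\sigma}{\pi/2-\sigma_0}\cdot\frac{e^{(\sigma-\sigma_0)^2}}{\sigma-\sigma_0},\qquad V(y)=\Phi(\pi/2+iy).$$

The function $\Phi$ has residue 1 at $\sigma_0$ and Gaussian decay along the strip, and $V(0)=0$. Applying the residue theorem to $G(\sigma)e^{-T(\sigma-\sigma_0)}\Phi(\sigma)$ gives

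$$2\pi|g(0)|\le\eta\,e^{T\sigma_0}\int_{\mathbb R}|\Phi(iy)|\,dy+e^{-\pi\theta T}\left|\int_{\mathbb R}G(\pi/2+iy)\,e^{-iTy}\,V(y)\,dy\right|.\tag{7}$$

The first term has the required form, because $e^{T\sigma_0}=e^{-\pi\theta T}e^{\pi T/2}$.

On the right edge, $z(\pi/2+iy)=-e^{i\vartheta(y)}$, where $\vartheta(y)=2\arctan(\sinh y/\alpha)$. Since $\sum_s|g_s|\le1$, it suffices to prove that, uniformly in the integer $s\ge0$,

$$\int_{\mathbb R}e^{i\psi(y)}V(y)\,dy=O_\delta(T^{-1/2}),\qquad\psi(y)=s\vartheta(y)-Ty.\tag{8}$$

We use van der Corput's lemma [20, Chapter VIII, Proposition 2]. For a smooth real function $\psi$ on an interval, it bounds $|\int e^{i\psi}|$ by $3/b$ if $\psi'$ is monotone and $|\psi'|\ge b>0$. It bounds the same integral by $8/\sqrt b$ if $|\psi''|\ge b>0$.

For $y>0$, differentiation and $\alpha<1$ give

$$\vartheta'=\frac{2\alpha\cosh y}{\alpha^2+\sinh^2y}>0,\qquad\frac{\vartheta''}{\vartheta'}=\tanh y\left(1-\frac{2\cosh^2y}{\alpha^2+\sinh^2y}\right)\le-\tanh y.$$

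Let $0<y_1<y_2$. As $\vartheta'$ is decreasing, $[y_1,y_2]$ splits into at most two intervals:

- Where $s\vartheta'\ge T/2$, we have $|\psi''|\ge(T/2)\tanh y_1$.
- Where $s\vartheta'\le T/2$, the derivative $\psi'$ is monotone and $|\psi'|\ge T/2$.

Since $T\ge1$, it follows that

$$\left|\int_{y_1}^{y_2}e^{i\psi}\right|\le\frac{8\sqrt2}{\sqrt{T\tanh y_1}}+\frac6T\le\frac{18}{\sqrt{T\tanh y_1}}.$$

Write $V(y)=\int_0^yV'(y_1)\,dy_1$ and exchange the order of integration. For every $y_2>0$,

$$\left|\int_0^{y_2}e^{i\psi}V\right|\le\frac{18}{\sqrt T}\int_0^\infty\frac{|V'(y_1)|}{\sqrt{\tanh y_1}}\,dy_1.$$

The last integral is finite. Since $\psi$ is odd, the negative half-line is handled in the same way. This proves (8).

When $\delta$ ranges over a compact subset of $(0,1)$, the point $\sigma_0$ stays away from both edges. The integrals involving $|\Phi|$ and $|V'|$ are then uniformly bounded, and (7) gives the claim. □

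## B. PROOF OF THEOREM 4.3

We first construct a power series that is small near 1 and has a large constant term. We then turn its coefficients into a database.

Put $r=1-\delta$ and $\theta=\theta(\delta)$. Define $T$ by

$$e^{-\pi T}/T=r\mu.\tag{9}$$

Since $r\mu\le1/25<e^{-\pi}$, we have $1\le T\le\frac1\pi\ln\frac1{r\mu}=O_\delta(\ln1/\mu)$.

**The power series**

If $\operatorname{Re}v>0$, the equation $\cos\sigma=v$ has a solution with $|\operatorname{Re}\sigma|<\pi/2$, unique up to sign. Thus $\Psi(v)=\cosh(T\sigma)$ is well defined, and $|\Psi|\le e^{\pi T/2}$. It is holomorphic for $v\ne1$ by the inverse function theorem, and at $v=1$ by continuity. It is real for real $v$. For real $v\ge1$ the solution $\sigma$ is imaginary, so $|\Psi(v)|\le1$.

Put

$$\rho=e^{-1/T},\qquad\alpha'=\frac{1-\rho r}{1+\rho r},\qquad F(z)=e^{-\pi T/2}\,\Psi\!\left(\alpha'\,\frac{1+z}{1-z}\right).$$

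Then $F$ is holomorphic on the open unit disk, has real Taylor coefficients $f_s$, and satisfies $|F|\le1$. On $[\rho r,1)$ the argument of $\Psi$ is at least 1, so $|F|\le e^{-\pi T/2}$ there.

The derivative of $\arcsin\frac{1-r}{1+r}$ with respect to $\ln r$ is $-\sqrt r/(1+r)\ge-1/2$. Hence $\arcsin\alpha'\le\pi\theta+1/(2T)$, and

$$F(0)=e^{-\pi T/2}\cosh(T\arccos\alpha')\ge\tfrac12e^{-T\arcsin\alpha'}\ge\tfrac14e^{-\pi\theta T}.$$

Parseval's identity gives $\sum_sf_s^2\le1$. By the Cauchy–Schwarz inequality,

$$\sum_s|f_s|\rho^s\le(1-e^{-2/T})^{-1/2}\le(1+T/2)^{1/2}\le2\sqrt T.$$

Let $g(z)=F(\rho z)/(4\sqrt T)=\sum_sg_sz^s$. By (9),

$$\sum_s|g_s|\le\frac12,\qquad g(z)^2\le\frac{r\mu}{16}\ \ (r\le z\le1),\qquad g_0\ge\frac{(r\mu)^\theta\,T^{\theta-1/2}}{16}.\tag{10}$$

**The database**

A transaction of *type $s$* is formed by drawing $s$ of the $L$ items uniformly with replacement and deleting them from the full itemset. It contains a given $j$-itemset with probability exactly $(1-j/L)^s$, where $0^0=1$.

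Give the two classes equal probability. Generate a positive transaction from the following mixture:

1. For each $s\ge0$, use type $s$ with probability $\max\{g_s,0\}$.
2. With a further probability $1/4$, use type 1.
3. With the remaining probability, which is at least $1/4$, include none of the $L$ items.

Generate a negative transaction in the same way, with $-g_s$ in place of $g_s$.

The ratio $chi/n$ depends only on relative frequencies, so we first evaluate it for this distribution. Let $K$ have $j$ items, where $1\le j\le\delta L$. Then $d(K)=g(1-j/L)$. By rules 2 and 3, the probability $\xi$ that a transaction contains $K$ lies in $[r/4,3/4]$. Thus (10) gives

$$\frac{chi(K)}n=\frac{d(K)^2}{4\xi(1-\xi)}\le\frac{4\,d(K)^2}r\le\frac\mu4.$$

Only transactions of type 0 contain the full itemset $J$. They form a fraction $g_0>0$ of the positive class and do not occur in the negative class. Therefore

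$$\frac{chi(J)}n=\frac{g_0}{2-g_0}>\frac{g_0}2\ge c_\delta\,\mu^\theta(\ln1/\mu)^{\theta-1/2}.$$

The last step uses (10), $\theta<1/2$ and the upper bound on $T$.

The two class distributions are supported on the finite set of all itemsets, and the ratios just computed are continuous in their probabilities. Approximate the distributions by rational ones closely enough to keep $chi(K)/n\le\mu$ for all these $K$ and $chi(J)/n\ge g_0/2$. Clearing denominators gives a database with $m=m'$. Since $chi(\emptyset)=0$ in every database, it has all the required properties. □
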